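# A STOPPING THEOREM FOR NEWTON-LIKE METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many iterations can be saved by improving the error bounds in Yamamoto's convergence theorem for Newton-like methods [15]. We use its assumptions with ℓ = 0 and L + M = K, exclude Newton's method itself, and take the worst case over all Banach spaces and all h ≤ 1/2. If a prescribed accuracy is reached after N steps, the bounds of Moret and Yamamoto need (1/2 + o(1)) N log N steps to certify it. This count cannot be lowered by using norms of combinations of a bounded number of consecutive corrections. A bound using distant iterates needs at most (1 + 2^{1/3} + o(1))N steps, and every bound computed from the data of the iteration needs at least (2 − o(1))N. For small tolerances the new bound is optimal to within one step. For the modified Newton method on subspaces of a given Banach space, the logarithmic loss occurs exactly when that space is infinite-dimensional.

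AMS Subject Classifications: 65J15, 65G99, 65Y20

Key Words: Newton-like methods, error estimates, stopping criteria, lower bounds, Kantorovich type assumptions

## SIGNIFICANCE AND EXPLANATION

An iteration is normally stopped when an error bound falls below a tolerance. The cost of a pessimistic bound is therefore the number of steps taken after the true error is already small enough. This paper determines the worst-case cost of the Moret–Yamamoto bounds for a class of methods that includes the modified Newton method. It also shows how much of that cost can be avoided.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a Fréchet differentiable map from an open convex subset $D_0$ of a real Banach space $X$ into a Banach space $Y$. Given approximations $A(x)$ to $F'(x)$, a Newton-like method computes

$$x_{n+1}=x_n+s_n,\qquad s_n=-A(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{1.2}$$

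Its semilocal theory goes back to Rheinboldt [10] and Dennis [4], and a posteriori error bounds were found by Miel [8], Moret [9] and Yamamoto [14]. In [15], Yamamoto arranged these bounds in a single chain and added sharper ones that use local Lipschitz constants. Later work, for example [1–3], generalizes the assumptions or refines the majorizing sequences. We know of no earlier result on how late such a bound, or the best possible bound, can stop the iteration.

In §2 we extend the chain by a bound that compares $x_{n+1}$ with an arbitrary earlier iterate. In §3 we construct pairs of equations that an error bound cannot tell apart, and obtain two exact optimality theorems. In §4 we convert these into iteration counts. In §5 we show that the logarithmic loss is absent in each fixed dimension if $A$ is Lipschitz with the constant $L$ of §2. For the modified Newton method it occurs on subspaces of every infinite-dimensional space.

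Several ingredients are classical. For a contraction, the bound of §2 amounts to Banach's estimate applied to a power of the map. Delayed error estimates are familiar for conjugate gradients [11]. Indistinguishable problems are the standard tool of information-based complexity [13]. Shift and companion operators are standard hard examples for the error *attained* by an algorithm, see [6, 7], whereas our question concerns the error that can be *certified*.

## 2. A Two-Point Version of the Moret–Yamamoto Bound

Replacing $F$ and $A$ by $A(x_0)^{-1}F$ and $A(x_0)^{-1}A$ and translating, we assume $Y=X$, $A(x_0)=I$ and $x_0=0$. Fix constants

$$L,M\ge0,\qquad K=L+M>0,\qquad 0\le m<1,\qquad m+M>0,$$

and suppose that, for $x,y\in D_0$,

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\quad \|A(x)-I\|\le L\|x\|,\quad \|F'(x)-A(x)\|\le m+M\|x\|. \tag{2.1}$$

The modified Newton method is the case $L=m=0$. The condition $m+M>0$ excludes only Newton's method. Put

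$$R=\frac{1-m}{K},\quad g(t)=1-Lt,\quad b(t)=m+Mt,\quad q(t)=\frac{b(t)}{g(t)},\quad \varphi(t)=g(t)-b(t)=K(R-t).$$

Then $g_*:=g(R)=b(R)>0$, and $q$ increases to $1$ on $[0,R]$.

Let $\eta>0$ satisfy $h:=K\eta/(1-m)^2\le\frac12$. Let $t^*=t^*(\eta)\le R$ be the least zero of $f(t)=\frac12Kt^2-(1-m)t+\eta$, and put

$$t_0=0,\qquad t_{n+1}=t_n+f(t_n)/g(t_n),\qquad \rho_n=t^*-t_n .$$

We write $d_n=\|s_n\|$ and $\Delta_n=\|x_n\|$. Let $\mathcal P(\eta)$ be the class of all problems, in all Banach spaces, that satisfy (2.1) and $0<d_0\le\eta$, and whose domain contains the closed ball about $x_1$ of radius $t^*(d_0)-d_0$.

The following is contained in [15, Theorem 4.1] and its proof.

**Theorem 2.1 (Yamamoto).** *For a problem in $\mathcal P(\eta)$, the iteration (1.2) is defined and converges to a solution $x^*\in D_0$ of (1.1). No other solution has norm less than $R$. The errors $e_n=\|x^*-x_n\|$ satisfy*

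$$e_n\le\gamma_n:=\frac{2g(\Delta_n)d_n}{\varphi(\Delta_n)+\sqrt{\varphi(\Delta_n)^2-2Kg(\Delta_n)d_n}}, \tag{2.2}$$

*and*

$$g(\Delta_n)e_{n+1}\le\tfrac12Ke_n^2+b(\Delta_n)e_n, \tag{2.3}$$

$$g(\Delta_{n+1})d_{n+1}\le\tfrac12Kd_n^2+b(\Delta_n)d_n. \tag{2.4}$$

We call $\gamma_n$ the Moret–Yamamoto bound. The sharper bounds $\alpha_n\le\beta_n\le\gamma_n$ of [15] replace $K$ under the root by $K_ng(\Delta_n)$ and $L_ng(\Delta_n)$. Here $K_n\le L_n\le K/g(\Delta_n)$ are the Lipschitz constants of $A(x_n)^{-1}F'$ on certain balls of positive radius. For $n=0$ these balls need not contain $x_0$, so we take $\alpha_0=\beta_0=\gamma_0$. Clearly

$$\tfrac12\gamma_n\le\frac{d_n}{1-q(\Delta_n)}\le\alpha_n\le\beta_n\le\gamma_n . \tag{2.5}$$

Define the computable numbers

$$\kappa_n=\bigl(b(\Delta_n)+\tfrac12K\gamma_n\bigr)/g(\Delta_n).$$

**Lemma 2.2.** *For every problem in $\mathcal P(\eta)$,*

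$$\Delta_n\le t_n,\qquad d_n\le t_{n+1}-t_n,\qquad \gamma_n\le\rho_n,\qquad \kappa_n\le\rho_{n+1}/\rho_n<1,$$

$$\gamma_n=d_n/(1-\kappa_n),\qquad e_{n+1}\le\kappa_ne_n,\qquad \gamma_{n+1}\le\kappa_n\gamma_n.$$

**Proof.** Since $f'=-\varphi$, expansion of $f$ about $t_n$ gives

$$g(t_{n+1})(t_{n+2}-t_{n+1})=\tfrac12K(t_{n+1}-t_n)^2+b(t_n)(t_{n+1}-t_n), \tag{2.6}$$

$$g(t_n)\rho_{n+1}=\tfrac12K\rho_n^2+b(t_n)\rho_n. \tag{2.7}$$

Thus $\rho_n>0$, and $\rho_{n+1}<\rho_n$ because $f(t_n)>0$. The first two claims follow by induction from (2.4) and (2.6).

The number $\gamma_n$ is the least solution of

$$d_n+t\,\bigl(b(\Delta_n)+\tfrac12Kt\bigr)/g(\Delta_n)\le t,$$

and it gives equality. Hence $\gamma_n-d_n=\kappa_n\gamma_n$. By (2.7), $t=\rho_n$ is also a solution. Therefore $\gamma_n\le\rho_n$ and $\kappa_n\le\rho_{n+1}/\rho_n$. The estimate of $e_{n+1}$ follows from (2.2) and (2.3).

Finally, let $t=\gamma_n-d_n$. By (2.4) and $\Delta_{n+1}\le\Delta_n+d_n$,

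$$\tfrac12Kt^2-\varphi(\Delta_{n+1})t+g(\Delta_{n+1})d_{n+1}\le\tfrac12K\gamma_n^2-\varphi(\Delta_n)\gamma_n+g(\Delta_n)d_n=0 .$$

Hence $\gamma_{n+1}\le t=\kappa_n\gamma_n$. Q.E.D.

**Theorem 2.3.** *For every problem in $\mathcal P(\eta)$ and $0\le i\le n$,*

$$e_n\le\omega_{n,i}:=\frac{\kappa_i\cdots\kappa_{n-1}}{1-\kappa_i\cdots\kappa_n}\,\|x_{n+1}-x_i\|\le\frac{\rho_n}{\rho_i-\rho_{n+1}}\,\|x_{n+1}-x_i\|. \tag{2.8}$$

*Moreover $\omega_{n,n}=\gamma_n$.*

**Proof.** We have $e_i\le\|x_{n+1}-x_i\|+\kappa_i\cdots\kappa_ne_i$ and $e_n\le\kappa_i\cdots\kappa_{n-1}e_i$. This gives the first inequality. The remaining claims follow from Lemma 2.2. Q.E.D.

For $i=n$ the last member of (2.8) is the bound (4.7) of [15], which is of Miel's type. We put

$$\omega_n^{(w)}=\min\{\omega_{n,i}:\ \max(0,n+1-w)\le i\le n\},\qquad \omega_n=\min_{0\le i\le n}\omega_{n,i}.$$

Thus $e_n\le\omega_n\le\omega_n^{(w)}\le\omega_n^{(1)}=\gamma_n$.

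## 3. A Principle for Finding Lower Bounds for (1.2)

An *error bound* $B$ assigns numbers $B_n\ge e_n$ to every problem in $\mathcal P(\eta)$. The number $B_n$ may depend in any way on the constants, the normed space and the data

$$x_j,\quad F(x_j),\quad A(x_j),\quad K_j,\quad L_j\qquad(j\le n). \tag{3.1}$$

Further evaluations of $F$ or $F'$ are not allowed.

We say that $B_n$ has *span* $w$ if it depends on the problem only through

* the numbers $\Delta_{j+1}$, $\|F(x_j)\|$, $K_j$, $L_j$ for all $j\le n$, and
* the norms of all linear combinations of at most $w$ consecutive corrections among $s_0,\dots,s_n$.

All bounds in [15, Theorem 4.1] have span 1, and $\omega_n^{(w)}$ has span $w$.

Our lower bounds rest on the following principle. Suppose that $B_0,\dots,B_n$ receive the same data from two problems $P^-$ and $P^+$. Since errors are nonincreasing,

$$B_j(P^-)=B_j(P^+)\ge e_n(P^+)\qquad(j\le n). \tag{3.2}$$

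**Theorem 3.1.** *Let $1\le N\le n$ and $1\le w\le n-N+1$. Put $q=q(t_N)$ and*

$$\Lambda=q^{\,n-N}\,\frac{1+q^w}{1-q^w}.$$

*(i) If $c>\Lambda$ and $\varepsilon>0$ is sufficiently small, every problem in $\mathcal P(\eta)$ with $e_N\le\varepsilon$ has $\omega^{(w)}_n\le c\varepsilon$.*

*(ii) If $c<\Lambda$ and $\varepsilon>0$ is sufficiently small, there is a problem in $\mathcal P(\eta)$ with $e_N=\varepsilon$ on which $\min_{j\le n}B_j>c\varepsilon$ whenever $B_0,\dots,B_n$ have span $w$. If $w=n-N+1$, this holds for every error bound.*

There is also an exact result for arbitrary tolerances, if the accuracy of $x_N$ is measured by its distance from all later iterates.

**Theorem 3.2.** *Let $n^*$ be the least $n\ge N$ with $\rho_n+\rho_{n+1}\le\rho_N$.*

*(i) If a problem in $\mathcal P(\eta)$ has $\sup_{j\ge N}\|x_j-x_N\|\le\varepsilon$, then $\omega_{n^*}\le\varepsilon$.*

*(ii) There is a problem in $\mathcal P(\eta)$ with $e_N=\sup_{j\ge N}\|x_j-x_N\|=\varepsilon>0$ on which every error bound has $B_j>\varepsilon$ for all $j<n^*$.*

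Both lower bounds come from one family of quadratic equations.

**The examples.** Let $p,w\ge1$, and let $X$ have the basis $u_0,\dots,u_{p+w-1},z,v$ and the norm

$$\Bigl\|\sum\xi_iu_i+\zeta z+\nu v\Bigr\|=\sum_{i<p}|\xi_i|+\max\Bigl(\sum_{i\ge p}|\xi_i|,\ |\zeta|\Bigr)+|\nu| .$$

Put $V=\operatorname{span}(u_p,\dots,u_{p+w-1})$. Choose weights $|\lambda_i|\le1$, with $\lambda_i\ge0$ for $i<p$, and define a linear operator by

$$Uu_i=\lambda_iu_{i+1}\quad(\text{where }u_{p+w}:=u_p),\qquad Uz=Uv=0.$$

Define symmetric bilinear maps $Q_1,Q_2$ as follows. For $i<p$, $i<j<p+w$ and $k=1,2$, let

$$Q_1(u_i,u_j)=u_j,\qquad Q_2(u_i,u_j)=Uu_j,\qquad Q_k(u_i,u_i)=Uu_i,\qquad Q_k(u_i,v)=Q_k(z,v)=v.$$

All other unordered pairs of basis vectors are sent to $0$. The space $X$ is the $\ell^1$-sum of $V\oplus\mathbb Rz$ and the lines through $u_0,\dots,u_{p-1},v$. Checking the summands, and pairs of summands, gives $\|U\|,\|Q_1\|,\|Q_2\|\le1$.

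With $Q=LQ_1+MQ_2$ and $0\le\delta<\eta$, set

$$F(x)=x-(\eta-\delta)u_0-\delta z-mUx-\tfrac12Q(x,x),\qquad A(x)=I-LQ_1(x,\cdot).$$

Then $F'(x)-A(x)=-mU-MQ_2(x,\cdot)$. Hence (2.1) holds on $D_0=X$, and the problem belongs to $\mathcal P(\eta)$. Since $F$ is quadratic,

$$A(x_{j+1})s_{j+1}=mUs_j+MQ_2(x_j,s_j)+\tfrac12Q(s_j,s_j). \tag{3.3}$$

Induction with (3.3) gives $x_j=\delta z+\sum_{i<j}c_iu_i$ and $s_j=c_ju_j$ for $1\le j\le p$, where

$$c_0=\eta-\delta,\qquad \tau_j=\sum_{i<j}c_i,\qquad c_{j+1}=\lambda_j\,\frac{\frac12Kc_j^2+b(\tau_j)c_j}{g(\tau_{j+1})}. \tag{3.4}$$

Here we used $Q_2(x_j,u_j)=\tau_jUu_j$ and $A(x_j)u_j=g(\tau_j)u_j$. By (2.6), as long as the weights equal $1$, $\{\tau_j\}$ is the sequence $\{t_j\}$ with $\eta$ replaced by $\eta-\delta$.

The maps $Q_k$ vanish on $V\times V$. Hence, for $j\ge p$,

$$s_j\in V,\qquad F(x_j)=-g(\tau_p)s_j,\qquad s_{j+1}=q(\tau_p)\,Us_j. \tag{3.5}$$

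Suppose that $\sum_{j\ge p}d_j\le\delta$. The coordinate $z$ then hides the motion in $V$, so that $\Delta_j=\tau_{\min(j,p)}+\delta$ for $j\ge1$. Consequently $A(x_j)v=g(\Delta_j)v$. Also $Q(u_0,v)=Kv$ and $\|A(x_j)^{-1}\|\le1/g(\Delta_j)$. The Lipschitz constant of $A(x_j)^{-1}F'$ on any ball is $\|A(x_j)^{-1}Q\|$, and therefore

$$K_j=L_j=K/g(\Delta_j)\qquad(j\ge0). \tag{3.6}$$

**Proof of Theorem 3.1.** (i) For $j\ge N$ we have $d_j\le2\varepsilon$ and $\Delta_j\le t_N+2\varepsilon$. By (2.5), $\gamma_j=O(\varepsilon)$, so $\kappa_j\le\bar q=q+O(\varepsilon)$, uniformly over the problems. With $i=n+1-w\ge N$,

$$\omega_{n,i}\le\frac{\bar q^{\,w-1}}{1-\bar q^{\,w}}(e_i+e_{n+1})\le\bar q^{\,n-N}\,\frac{1+\bar q^{\,w}}{1-\bar q^{\,w}}\,\varepsilon .$$

(ii) Take $p=N$ and $\delta>0$. Define $P^\pm$ by taking $\lambda_{N-1}>0$ small, $\lambda_{N+w-1}=\pm1$, and all other weights equal to $1$. Put $r=q(\tau_N)$. On $V$ the operator $U$ is an isometry with $U^w=\pm I$. By (3.5),

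$$x^*-x_{N+k}=\frac{c_N}{1\mp r^w}\,(rU)^k\sum_{i<w}r^iu_{N+i}\qquad(k\ge0).$$

Therefore

$$\frac{e_n(P^+)}{e_N(P^-)}=r^{\,n-N}\,\frac{1+r^w}{1-r^w}.$$

Fix $\delta$ so small that this ratio exceeds $c$. For each sufficiently small $\varepsilon$ we can choose $\lambda_{N-1}$ so that $e_N(P^-)=\varepsilon$ and $c_N/(1-r)\le\delta$. By (3.4)–(3.6), the numbers $\Delta_j$, $\|F(x_j)\|$, $K_j$, $L_j$ then agree in the two problems for all $j$.

The corrections $s_0,\dots,s_{N+w-1}$ are the same in both problems. A block of at most $w$ consecutive corrections that is not contained among these consists of multiples of distinct basis vectors of $V$. A combination $\sum a_is_i$ of such a block has norm $\sum|a_i|d_i$ in both problems. Thus the data of span $w$ agree.

If $w=n-N+1$, then all data (3.1) agree, because $A$ does not involve $\lambda_{N+w-1}$. In either case (3.2) applies. Q.E.D.

**Proof of Theorem 3.2.** Part (i) is (2.8) with $i=N$.

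For (ii), let $n=n^*-1\ge N$, $\delta=0$, $w=1$ and $p\ge n+2$. In $P^+$ take $\lambda_{p-1}=\lambda_p=0$ and all other weights equal to $1$. Obtain $P^-$ by also setting $\lambda_n=0$.

By (3.4), $P^-$ terminates at $x_{n+1}$ and has the stated property with $\varepsilon=\rho_N-\rho_{n+1}<\rho_n$. For large $p$ we have $e_n(P^+)=t_p-t_n>\varepsilon$. The operators $A(x_j)$, $j\le n$, do not involve $\lambda_n$. By (3.4) and (3.6), the data (3.1) therefore agree, and (3.2) applies. Q.E.D.

## 4. A Stopping Theorem for (1.2)

From now on let $\eta=KR^2/2$, so that $\mathcal P=\mathcal P(\eta)$ contains all problems with $h\le\frac12$. Then $t^*=R$ and

$$1-\rho_{n+1}/\rho_n=K\rho_n/(2g(t_n)). \tag{4.1}$$

It follows that $1/\rho_{n+1}-1/\rho_n\to K/(2g_*)$, whence

$$\rho_n\sim\frac{2g_*}{Kn},\qquad 1-q(t_n)=\frac{K\rho_n}{g(t_n)}\sim\frac2n. \tag{4.2}$$

An error bound $B$ stops the iteration at the index $T_B(\varepsilon)=\inf\{n:B_n\le\varepsilon\}$. Define

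$$W_B(N)=\sup\{T_B(\varepsilon):\ \varepsilon>0,\ \text{problems in }\mathcal P\text{ with }e_N\le\varepsilon\}.$$

Let $W_B^0(N)\le W_B(N)$ be the limit, as $\varepsilon_0\to0$, of the same supremum restricted to $\varepsilon\le\varepsilon_0$. The leading constants below do not depend on $K,L,M,m$.

**Theorem 4.1.** *The following statements hold as $N\to\infty$.*

*(i) Let $\{w_n\}$ be a nondecreasing sequence of positive integers with $\log w_n/\log n\to\theta<1$. If each $B_n$ has span $w_n$, then*

$$W^0_B(N)\ge\Bigl(\frac{1-\theta}2-o(1)\Bigr)N\log N .$$

*For $B_n=\omega_n^{(w_n)}$ we have $W_B(N)\sim\frac{1-\theta}2N\log N$. In particular,*

$$W_\alpha(N)\sim W_\beta(N)\sim W_\gamma(N)\sim\tfrac12N\log N .$$

*(ii) Every error bound has $W_B(N)\ge(2-o(1))N$, whereas*

$$W_\omega(N)\le(1+2^{1/3}+o(1))N .$$

*(iii) For every error bound and every $N\ge1$ we have $W^0_\omega(N)\le W_B^0(N)+1$. Moreover,*

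$$W^0_\omega(N)\sim\bigl(1+\tfrac12\log(1+\sqrt2)\bigr)N .$$

**Proof.** (i) Fix $c>0$, and let $n=\lfloor cN\log N\rfloor$ and $w=w_n=N^{\theta+o(1)}$. For any $\bar q=1-(2+o(1))/N$,

$$\bar q^{\,(1+o(1))n}=N^{-2c+o(1)},\qquad 1-\bar q^{\,w}=N^{\theta-1+o(1)}. \tag{4.3}$$

If $2c<1-\theta$, then (4.2) and (4.3) show that $\Lambda\to\infty$ in Theorem 3.1. Part (ii) of that theorem gives $W_B^0(N)>n$ for large $N$.

Now let $2c>1-\theta$, and suppose that $e_N\le\varepsilon<\omega_n^{(w)}$. Then $\varepsilon<\rho_n=o(1/N)$. Put $i=n+1-w$ and

$$\bar q=q(t_N+2\rho_n)+K\rho_i/(2g_*)=1-(2+o(1))/N .$$

For $j\ge N$ we have $\Delta_j\le t_N+2\rho_n$ and $e_j\le\rho_i$. Hence $e_{j+1}\le\bar qe_j$ by (2.3). For $j\ge i$ we also have $\kappa_j\le\bar q$, since $\gamma_j\le\rho_i$. Therefore

$$\omega_{n,i}\le\frac{2\bar q^{\,i-N}}{1-\bar q^{\,w}}\,\varepsilon=N^{1-\theta-2c+o(1)}\varepsilon .$$

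This is a contradiction for large $N$, uniformly in the problem and in $\varepsilon$. The statement about $\alpha,\beta,\gamma$ follows by taking $w_n=1$ and using $\alpha_n\le\beta_n\le\gamma_n$.

(ii) The lower bound follows from Theorem 3.2(ii), since $n^*\sim2N$ by (4.2).

For the upper bound it suffices to show that $e_N\le\varepsilon$ implies $\omega_n\le\varepsilon$ whenever $c:=\rho_N/\rho_n\ge1+2^{1/3}$. Since $\omega_n\le\rho_n$, we may assume $\varepsilon<\rho_n$. Put $\xi_j=e_j/\rho_j$ and $a_j=\rho_j/\rho_{j+1}-1$. From (2.3), $\Delta_j\le t_j$, (2.7) and (4.1) we obtain

$$\xi_{j+1}\le\xi_j\bigl(1-a_j(1-\xi_j)\bigr).$$

Thus $\xi_j<1$ for $j\ge N$, and

$$\frac{\xi_{j+1}}{1-\xi_{j+1}}\le\frac{\xi_j}{1-\xi_j}\Bigl(1-\frac{a_j}{1+a_j\xi_j}\Bigr)\le\frac{\xi_j}{1-\xi_j}\cdot\frac{\rho_{j+1}}{\rho_j}.$$

Hence $\xi_n/(1-\xi_n)\le\varepsilon/(c(\rho_N-\varepsilon))$, which gives

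$$e_n\le\frac{\varepsilon}{c^2-(c-1)\varepsilon/\rho_n}\le\frac{\varepsilon}{c^2-c+1}.$$

By (2.8) with $i=N$,

$$\omega_n\le\frac{e_N+e_{n+1}}{c-1}\le\frac{\varepsilon}{c-1}\Bigl(1+\frac1{c^2-c+1}\Bigr).$$

The last member is at most $\varepsilon$ exactly when $(c-1)^3\ge2$.

(iii) Let $q=q(t_N)$. The numbers $\Lambda_k=q^k(1+q^{k+1})/(1-q^{k+1})$ decrease strictly from $\Lambda_0>1$ to $0$. Let $k$ be the first index with $\Lambda_k\le1$. Theorem 3.1, applied to $\Lambda_{k-1}>1$ and to $\Lambda_{k+1}<1$, gives

$$W_B^0(N)\ge N+k,\qquad W_\omega^0(N)\le N+k+1 .$$

As $N\to\infty$, $q^k$ tends to the positive root $\sqrt2-1$ of $x(1+x)=1-x$. By (4.2), $k\sim\frac12N\log(1+\sqrt2)$. Q.E.D.

For example, let $q(t_N)=0.99$. By Theorem 3.1, the worst delay $T_B-N$ for small tolerances is $527$ steps for each of $\alpha,\beta,\gamma$. It is $88$ steps for $\omega$, and no error bound has a smaller one.

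Large delays require $h$ close to $\frac12$. On a class $\mathcal P(\eta)$ with fixed $h<\frac12$ we have $\sup_n\rho_{n+1}/\rho_n<1$, so Lemma 2.2 bounds the delay of $\gamma$ independently of $N$. Theorems 3.1 and 3.2 apply to these classes as well.

## 5. A Dichotomy for the Modified Newton Method

The examples of §3 have growing dimension and special norms. We now show that the first feature is necessary and the second is not.

**Theorem 5.1.** *(i) Suppose that a problem in $\mathcal P$ has $\dim X\le\nu$ and satisfies $\|A(x)-A(y)\|\le L\|x-y\|$ on $D_0$. If $e_N\le\varepsilon$, then $T_\gamma(\varepsilon)\le C(N+1)$, where $C$ depends only on $\nu,L,M,m$.*

*(ii) Let $L=m=0$, and let $Z$ be any infinite-dimensional Banach space. For every large $N$ there are a problem in $\mathcal P$ on a finite-dimensional subspace of $Z$ and an $\varepsilon>0$ such that $e_N\le\varepsilon$ and*

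$$T_\gamma(\varepsilon)\ge T_\alpha(\varepsilon)\ge\tfrac1{30}N\log N.$$

Each part needs a lemma.

**Lemma 5.2.** *There is a number $\Gamma=\Gamma(\nu)$ with the following property. If $H$ is a linear operator of norm at most $1$ on a normed space of dimension at most $\nu$, and $J\ge\Gamma$, then some integer $k\in[J/\Gamma,J]$ satisfies*

$$\|H^{2k}x\|\ge\|H^kx\|-\tfrac18\|x\|\quad\text{for all }x.$$

**Proof.** Choose a $\frac1{32}$-net of the unit sphere with at most $65^\nu$ points. If the inequality fails for $k$, then $\|H^kx\|-\|H^{2k}x\|>\frac1{16}$ at a point of the net. For each such point, $\|H^kx\|$ is nonincreasing in $k$ and lies in $[0,1]$. It therefore has fewer than $16$ drops of this size along a sequence $k=2^ik_0$. Hence one of the indices $0\le i\le I:=16\cdot65^\nu$ works. Take $k_0=\lfloor2^{-I}J\rfloor$ and $\Gamma=2^{I+1}$. Q.E.D.

For the second lemma let $L=m=0$ and $K=1$. Let $u$ be a unit vector in a Euclidean space, and put

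$$\Phi(x,y)=\langle x,u\rangle y+\langle y,u\rangle x-\langle x,y\rangle u .$$

If $x=\xi u+x'$ and $y=\zeta u+y'$ with $x',y'\perp u$, then

$$\|\Phi(x,y)\|^2=\xi^2\zeta^2+\langle x',y'\rangle^2+\xi^2\|y'\|^2+\zeta^2\|x'\|^2\le\|x\|^2\|y\|^2 .$$

Let $0<\mu\le\frac1{36}$ and $r=1-\mu$. For a linear operator $S$ with

$$\|S\|\le1,\qquad\langle Su,u\rangle\ge1-\mu^2/2, \tag{5.1}$$

define

$$F(x)=x-ru-\tfrac12S\bigl(\Phi(x,x)-r^2u\bigr). \tag{5.2}$$

Then $F'(0)=I$, the derivative $F'$ is $1$-Lipschitz, and

$$\|F(0)\|^2\le\tfrac14(1-\mu^2)^2+\tfrac12r^3\mu^2<\tfrac14 .$$

So this problem lies in $\mathcal P$, with $d_0<\frac12$ and $x^*=ru$. We shall choose $S$ so that the iteration terminates.

**Lemma 5.3.** *For every large even $N$ and $\mu=4\pi/N$, there are $u$ and $S$ in Euclidean $N$-space, satisfying (5.1), for which the modified Newton method applied to (5.2) gives $x_N=x^*$.*

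**Proof.** *Step 1: the error polynomial.* For any $u,S$ satisfying (5.1), put $E_j=x_j-ru$ and $a_j=\langle x_j,u\rangle$. Then

$$E_{j+1}=Sy_j,\qquad y_j=a_jE_j-\tfrac12e_j^2u,\qquad\|y_j\|^2=e_j^2\bigl(ra_j+\tfrac14e_j^2\bigr). \tag{5.3}$$

The last bracket equals $\|\frac12(x_j+x^*)\|^2$, so $\|y_j\|\le e_j$. Also $\|S^*u-u\|\le\mu$ by (5.1). By Lemma 2.2, $s:=1-a_j\ge\rho_j\ge e_j$. Since $a_{j+1}=r+\langle y_j,S^*u\rangle$, we obtain

$$a_{j+1}-a_j\ge s(s-\mu)-\tfrac12e_j^2-\mu e_j\ge\tfrac13e_j^2+\tfrac16s^2-2\mu s\ge\tfrac13e_j^2-6\mu^2 .$$

Moreover $a_{j+1}\ge r-\rho_1\ge\frac13$. With $\lambda=1-\mu/2$, it follows that

$$ra_j+\tfrac14e_j^2\le r(a_{j+1}+6\mu^2)\le r(1+18\mu^2)a_{j+1}\le\lambda a_{j+1}.$$

Thus $e_{j+1}^2\le\lambda a_{j+1}e_j^2$. The numbers $c_j'=e_j^2/(r^2a_1\cdots a_j)$, $0\le j<N$, therefore form a point of the compact convex set

$$\mathcal C=\{(c_0,\dots,c_{N-1}):\ c_0=1,\ 0\le c_{j+1}\le\lambda c_j\}.$$

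Since $a_0=0$, (5.3) gives

$$E_N=-\tfrac12r^2a_1\cdots a_{N-1}\sum_{j<N}c'_jS^{N-j}u. \tag{5.4}$$

*Step 2: an operator with a prescribed polynomial.* Let $c\in\mathcal C$ and $N=2k$. Write $p(z)=\sum c_jz^j=p_1(z)+p_2(z)$, where $p_1$ contains the terms with $j<k$. As in the Eneström–Kakeya theorem, with $c_N=0$,

$$(1-\lambda z)p(z)=1-\sum_{j=1}^N(\lambda c_{j-1}-c_j)z^j .$$

The coefficients in the sum are nonnegative and add up to $1-(1-\lambda)p(1)$. This and the same computation for $p_2$ give, for $|z|\le1$,

$$|(1-\lambda z)p(z)|\ge(1-\lambda)p(1)\ge(\lambda^{-k}-1)c_k,\qquad|(1-\lambda z)p_2(z)|\le2c_k .$$

Hence $p$ has no zeros in the closed disc. Since $\lambda^{-k}\ge e^\pi>7$, we have $\frac23\le|p_1/p|\le\frac43$ there.

Give real polynomials the Bernstein–Szegő norm $\|x\|=\|x/p\|_2$, where $\|\cdot\|_2$ is the $L^2$ norm on the unit circle (cf. [12, Chapter XI]). Let $\mathcal H$ be the subspace of degree less than $N$. The monic polynomial $\tilde p(z)=z^Np(1/z)$ is orthogonal to $\mathcal H$. Indeed, for $x\in\mathcal H$ the function $x\overline{\tilde p}/|p|^2=xz^{-N}/\bar p$ has only negative Fourier modes.

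Define $Sx$ as the remainder of $zx$ modulo $\tilde p$. This is the orthogonal projection of $zx$ onto $\mathcal H$. Thus $\|S\|\le1$ and $\tilde p(S)=0$.

The polynomial $\psi(z)=\sum_{j=1}^k\sin\frac{\pi j}{k+1}\,z^j$ satisfies

$$\|(1-z)\psi\|_2=2\sin\frac{\pi}{2k+2}\,\|\psi\|_2\le\frac\pi k\|\psi\|_2 .$$

Put $u=p_1\psi/\|p_1\psi\|\in\mathcal H$. The bounds on $p_1/p$ give $\|(1-z)u\|\le2\pi/k=\mu$. Therefore

$$\langle Su,u\rangle=\langle zu,u\rangle=1-\tfrac12\|(1-z)u\|^2\ge1-\mu^2/2,$$

and (5.1) holds.

*Step 3: a fixed point.* The inner product, $S$ and $u$ depend continuously on $c$. Since $a_j\ge\frac13$ for $j\ge1$, Steps 2 and 1 define a continuous map $c\mapsto c'$ of $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point. There the sum in (5.4) is $\tilde p(S)u=0$. Q.E.D.

**Proof of Theorem 5.1.** (i) Here $C$ denotes constants depending only on $\nu,L,M,m$. By (4.2), $(n+1)\rho_n$ lies between two positive constants. Put $\mu=R-\|x^*\|\ge0$. Then

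$$e_j\ge\|x^*\|-\Delta_j\ge\rho_j-\mu. \tag{5.5}$$

If $\rho_N\ge2\mu$, then $\varepsilon\ge\rho_N/2$, and the claim follows from $\gamma_n\le\rho_n$. We may therefore assume $\rho_N<2\mu$, so that $1/\mu\le C(N+1)$.

Let $n_1\le C/\mu$ be the first index with $\rho_{n_1}\le\mu/3$. For $j\ge n_1$ we have $R-\Delta_j\ge\mu-e_j\ge2\mu/3$. Hence

$$\kappa_j=1-\frac{K(R-\Delta_j-\gamma_j/2)}{g(\Delta_j)}\le1-\frac{K\mu}2,\qquad\gamma_j\le\mu\exp\Bigl(-\frac{K\mu}2(j-n_1)\Bigr). \tag{5.6}$$

Let $\mu_0\in(0,R/2]$ be a constant to be fixed below. If $\mu>\mu_0$, then $j=\max(N,n_1)$ gives $\gamma_j=d_j/(1-\kappa_j)\le4\varepsilon/(K\mu_0)$. By (5.6) and Lemma 2.2, $C$ further steps suffice.

Let $\mu\le\mu_0$. We show that the error cannot decrease much faster than the bound in (5.6). Put $E_j=x_j-x^*$ and $H=I-A(x^*)^{-1}F'(x^*)$, so that $\|H\|\le q(\|x^*\|)\le1$. The inverses of $A(x_j)$ and $A(x^*)$ have norm at most $1/g_*$, and $\|F'(x^*)\|\le2$. The Lipschitz conditions on $A$ and $F'$ therefore give

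$$\|E_{j+1}-HE_j\|\le Ce_j^2.$$

Let $n_0$ be the last index with $\rho_{n_0}\ge2\mu$. Then $\mu\le e_{n_0}\le\rho_{n_0}\le C\mu$ by (5.5), and $d_j\le C\mu^2$ for $j\ge n_0$ by (4.1). Since the errors are nonincreasing, there is a number $\delta=C\mu$ such that

$$d_j\le\delta e_{n_0},\qquad\|E_{j+i}-H^iE_j\|\le i\delta e_j\qquad(j\ge n_0,\ i\ge0).$$

Fix $\mu_0$ so that $J=1/(24\delta)\ge\Gamma$, and take $k$ from Lemma 5.2. The numbers $a_i=e_{n_0+ik}$ satisfy $a_1\ge(1-k\delta)a_0\ge a_0/2$ and

$$a_{i+2}\ge a_{i+1}-(\tfrac18+3k\delta)a_i\ge a_{i+1}-\tfrac14a_i .$$

By induction, $a_{i+1}\ge a_i/2$ for all $i$. Since $1/k\le C\mu$,

$$\varepsilon\ge e_N\ge a_{\lceil N/k\rceil}\ge\tfrac12\mu\exp(-C\mu N).$$

Comparison with (5.6) gives $T_\gamma(\varepsilon)\le CN+C/\mu\le C(N+1)$.

(ii) By scaling we may take $K=1$. Let $N$ be large and even. Adjoin an orthogonal unit vector $v$ to the space of Lemma 5.3, and put $Sv=-\vartheta v$ with $\vartheta\in[r,1]$. Consider the equation $F(x)-\zeta v=0$, with $F$ given by (5.2). For small $\zeta>0$ it still has $d_0<\frac12$.

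Let $x_j^0$ be the iterates for $\zeta=0$. Differentiation in $\zeta$ gives, for each fixed $j$,

$$x_j=x_j^0+\zeta\chi_jv+O(\zeta^2),\qquad \chi_0=0,\qquad\chi_{j+1}=1-\vartheta\langle x_j^0,u\rangle\chi_j .$$

The implicit function theorem gives $x^*=ru+\zeta v/(1+r\vartheta)+O(\zeta^2)$. Since $\chi_N$ is a polynomial in $\vartheta$, we can choose $\vartheta$ so that $\chi:=\chi_N-1/(1+r\vartheta)\ne0$. For $j\ge N$ we have $x_j^0=ru$, and hence

$$x_j-x^*=\zeta\chi(-r\vartheta)^{j-N}v+O(\zeta^2).$$

Let $n=\lfloor\frac1{26}N\log N\rfloor$. By (2.5) and $\mu=4\pi/N$,

$$\liminf_{\zeta\to0}\frac{\gamma_n}{e_N}\ge\frac{r^{2n}}{\mu}=N^{1-8\pi/26+o(1)}.$$

Since $8\pi<26$, for large $N$ we can fix $\zeta$ with $\gamma_n>2e_N>0$.

By Dvoretzky's theorem [5], $Z$ has $(N+1)$-dimensional subspaces whose Banach–Mazur distance from Euclidean space is arbitrarily close to $1$. Transfer the problem to such a subspace, and rescale the variable and the equation so that $F'$ is again $1$-Lipschitz. The numbers $d_0,e_N,\Delta_n,d_n$ change by factors arbitrarily close to $1$. The strict inequalities $d_0<\frac12$ and $\gamma_n>2e_N$ therefore persist.

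With $\varepsilon=e_N$ we obtain $\alpha_j\ge\gamma_j/2\ge\gamma_n/2>\varepsilon$ for all $j\le n$. For odd $N$, use the example for $N-1$. Q.E.D.

The modified Newton method has constant $A$, so Theorems 4.1 and 5.1 give the following result.

**Corollary 5.1.1.** *Consider the modified Newton method with $h\le\frac12$ on the closed subspaces of a Banach space $Z$. The worst-case number of steps that $\alpha$, $\beta$ or $\gamma$ needs to certify an accuracy reached after $N$ steps is $O(N)$ if $Z$ is finite-dimensional. It is of exact order $N\log N$ if $Z$ is infinite-dimensional.*

Two questions remain open. We have not determined the best constant in Theorem 4.1(ii), which lies between $2$ and $1+2^{1/3}<2.26$. Our lower bounds also do not cover the cases $\ell>0$ and $L+M\ne K$ of [15].
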